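# A short convergence proof for the cone construction of subsolutions in discrete-time optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer's cone construction generates non-decreasing lower bounds on the value function of a finite horizon control problem. We give a short, self-contained proof that the bounds converge almost surely to the minimal costs at the initial state. We assume a compact action space, dynamics continuous in action and noise, nonnegative lower semicontinuous costs, Lipschitz terminal costs, and Bellman operators that preserve Lipschitz continuity. The proof compares the iterates with the solution of a deterministic penalized Bellman equation. The original hypotheses of tightness and bounded costs are not needed.

**AMS subject classifications:** 90C39, 90C40, 93E20.

**Key words and phrases:** Markov decision process, dynamic programming, subsolution, penalization, almost sure convergence.

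## 1 Introduction

This article gives a simpler proof of the main result of Fischer (2011, Theorem 2), under fewer hypotheses.

The result concerns an iterative scheme for minimizing expected costs over a finite horizon. Each iteration simulates a trajectory from a fixed initial state, with actions that are optimal for the current lower bound on the value function. It then raises the bound by placing a cone at each visited state. Fischer shows that the bounds converge almost surely to the value at the initial state. Besides the regularity conditions of Section 2, he assumes that the controlled state sequences are tight and that the costs are bounded.

His proof passes to the locally uniform limit of the iterates and uses tightness to find an event of large probability on which one iterate is near that limit along its trajectory. It then estimates the costs of the simulated policy, using bounded costs off that event. A weak formulation of the control problem shows that the costs of this random policy are at least the minimal costs. Bet and Fischer (2021) treat a convex variant, again under a condition that gives tightness.

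The scheme is related to stochastic dual dynamic programming (Pereira and Pinto, 1991) and to real-time dynamic programming (Barto et al., 1995). Convergence of Lipschitz versions with finitely supported noise is studied by Ahmed et al. (2022) and Akian et al. (2020). Forcier and Leclère (2023) allow more general noise.

The simplest earlier argument known to us, and the closest to ours, is that of Leclère (2026, Theorem 3.5(b)), which builds on Efroni et al. (2019, Lemma 2) and Domingues et al. (2021, App. F). It expresses the gap between the costs of the simulated policy and the lower bound as an expected sum of Bellman residuals. The residuals are charged to the increments of the lower bound on a finite net, and those increments telescope. That theorem assumes compact state sets, and noise with unbounded support brings an additional tail term.

We keep from this argument the telescoping of increments at finitely many points. We do not ask that the points form a net, or that the trajectories stay near them. Instead, we subtract a multiple of the distance to these points in the Bellman equation, and compare the iterates with the deterministic solution of this penalized equation. The penalty cancels exactly the error made in moving from a visited state to the nearest point.

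As a result, the probabilistic part of the proof is a single one-step inequality between nonnegative quantities. The costs of the simulated policy never appear, so neither a gap identity nor a weak formulation is needed. There is no covering of the state space, no tail estimate, and no integrability to check. The one added ingredient, used to remove the penalty, is the standard fact that minimization over a compact set commutes with increasing limits of lower semicontinuous functions. A distance bonus in the Bellman equation appears in Pazis and Parr (2013) as part of an exploration algorithm. Here the penalty is used only in the proof.

Section 2 specifies the control problems and Section 3 the scheme; all facts needed about them are proved there. Section 4 contains the convergence proof, and Section 5 some extensions. Appendix A, which the proof does not use, discusses the costs of the simulated policies.

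## 2 The control problems

The state space $(\mathcal X,\rho)$ and the disturbance space $\mathcal Y$ are Borel subsets of complete separable metric spaces, and the action space $\Gamma$ is a metric space. We are given a horizon $N\in\mathbb N$, a Borel probability measure $\mu$ on $\mathcal Y$, a system function $\Psi\colon\mathbb N_0\times\mathcal X\times\Gamma\times\mathcal Y\to\mathcal X$, running costs $f\colon\mathbb N_0\times\mathcal X\times\Gamma\to\mathbb R$, and terminal costs $F\colon\mathcal X\to\mathbb R$.

A *feedback policy* is a Borel map $u\colon\mathbb N_0\times\mathcal X\to\Gamma$. Started from $X_j=x$, it generates the states $X_{i+1}=\Psi(i,X_i,u(i,X_i),\xi_{i+1})$, where the $\xi_i$ are independent with law $\mu$. Its costs and the *value function* are

$$
J_j(x,u)\doteq\mathbf E\Big[\sum_{i=j}^{N-1}f\big(i,X_i,u(i,X_i)\big)+F(X_N)\Big],\qquad V_j(x)\doteq\inf_u J_j(x,u).
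$$

For $j<N$ and Borel $\varphi\colon\mathcal X\to[0,\infty]$, set

$$
P_j\varphi(x,\gamma)\doteq\int_{\mathcal Y}\varphi\big(\Psi(j,x,\gamma,y)\big)\,\mu(dy),\qquad
\mathcal L_j\varphi(x)\doteq\inf_{\gamma\in\Gamma}\big\{f(j,x,\gamma)+P_j\varphi(x,\gamma)\big\}. \tag{1}
$$

To treat the terminal time together with the others, we put $\mathcal L_N\varphi\doteq F$ for every $\varphi$, and take all functions with time index $N+1$ to be zero. The *Bellman operators* $\mathcal L_j$ are monotone.

We use the following assumptions, numbered as in Fischer (2011).

- **(A1)** $\Psi$ is Borel, and continuous in $(\gamma,y)$ for fixed $(j,x)$.
- **(A2)** $\Gamma$ is compact.
- **(A3)** $f$ and $F$ are lower semicontinuous with values in $[0,\infty)$.
- **(A5)** For some $c_0,c_1>0$, all $j<N$ and all $\ell\ge0$, the operator $\mathcal L_j$ maps nonnegative $\ell$-Lipschitz functions to real-valued $(c_0+(1+c_1)\ell)$-Lipschitz functions.

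Throughout the paper these four assumptions are in force, and $F$ is Lipschitz with constant $L_F$. Fischer's theorem has three further hypotheses, which our proof does not use.

- **(A4)** $J_0(x,u)$ is finite for all $x$ and $u$.
- **(A6)** Under any sequence of non-anticipating random policies, the states reached from a given initial state at times $0,\dots,N$ form a tight family.
- **(A7)** $f$ and $F$ are bounded.

As in Fischer (2011, Remark 2), the data of the scheme include a *selection rule*. This is a Borel map $(\varphi,j,x)\mapsto\gamma^*_\varphi(j,x)$ that returns a minimizer in (1) for each nonnegative continuous $\varphi$. The space of such functions carries the topology of uniform convergence.

The next two lemmas are standard; see, for instance, Hernández-Lerma and Lasserre (1996, Chs. 3 and 4).

**Lemma 1.** *For $j\in\{0,\dots,N\}$, the function $V_j$ is finite and nonnegative, and $V_j=\mathcal L_jV_{j+1}$.*

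*Proof.* Define $W_j\doteq\mathcal L_jW_{j+1}$ for $j=N,\dots,0$. These functions are nonnegative and Lipschitz by (A3) and (A5). For any feedback policy $u$ we have $J_N(\cdot,u)=F$ and, by Tonelli's theorem,

$$
J_j(x,u)=f\big(j,x,u(j,x)\big)+P_j\big[J_{j+1}(\cdot,u)\big]\big(x,u(j,x)\big),\qquad j<N.
$$

Backward induction gives $J_j(\cdot,u)\ge W_j$, with equality for the policy $u(j,x)=\gamma^*_{W_{j+1}}(j,x)$. Hence $V_j=W_j$. □

**Lemma 2.** *If nonnegative continuous functions $\varphi_k$ increase pointwise to $\varphi$, then $\mathcal L_j\varphi_k$ increases pointwise to $\mathcal L_j\varphi$.*

*Proof.* We may assume $j<N$. By monotonicity, $\mathcal L_j\varphi_k\le\mathcal L_j\varphi_{k+1}\le\mathcal L_j\varphi$. Fix $x$ and a number $a<\mathcal L_j\varphi(x)$. The sets

$$
\{\gamma\in\Gamma: f(j,x,\gamma)+P_j\varphi_k(x,\gamma)>a\},\qquad k\in\mathbb N,
$$

are open by (A1), (A3) and Fatou's lemma. They increase with $k$, and they cover $\Gamma$ by monotone convergence. By (A2) one of them equals $\Gamma$, and for that $k$ we have $\mathcal L_j\varphi_k(x)\ge a$. □

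## 3 The scheme for constructing subsolutions

A family $(w_j)_{0\le j\le N}$ of nonnegative continuous functions on $\mathcal X$ is a *subsolution* if $w_j\le\mathcal L_jw_{j+1}$ for all $j\le N$. By Lemma 1 and backward induction, a subsolution satisfies $w_j\le V_j$ for all $j$.

Set $L_N\doteq L_F$ and $L_j\doteq c_0+(1+c_1)L_{j+1}$ for $j<N$. Let $L\doteq L_0$, the largest of these numbers. Fix an initial state $x_0$ and a subsolution $w^0$ such that each $w^0_j$ is $L_j$-Lipschitz; one choice is $w^0\equiv0$. Let $\xi^{(n)}_j$, $j,n\in\mathbb N$, be independent random variables with law $\mu$. The *full cone construction* obtains $w^{n+1}$ from $w^n$ in two passes.

**a) Simulation.** Set $X^n_0\doteq x_0$ and, for $j=0,\dots,N-1$,

$$
\gamma^n_j\doteq\gamma^*_{w^n_{j+1}}(j,X^n_j),\qquad X^n_{j+1}\doteq\Psi\big(j,X^n_j,\gamma^n_j,\xi^{(n+1)}_{j+1}\big).
$$

**b) Update.** For $j=N,\dots,0$, set

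$$
w^{n+1}_j(x)\doteq\max\Big\{w^n_j(x),\ \mathcal L_jw^{n+1}_{j+1}(X^n_j)-L_j\,\rho(X^n_j,x)\Big\},\qquad x\in\mathcal X. \tag{2}
$$

In Fischer's notation, the random function $w^n_j$ is $w^{(n)}_\omega(j,\cdot)$.

**Proposition 1.** *For every realization of the noise and every $n$, $w^n$ is a subsolution. For each $j\le N$, the function $w^n_j$ is $L_j$-Lipschitz, and*

$$
0\le w^n_j\le w^{n+1}_j\le V_j,\qquad \mathcal L_jw^n_{j+1}(X^n_j)\le w^{n+1}_j(X^n_j). \tag{3}
$$

*Proof.* Nonnegativity, monotonicity in $n$ and the Lipschitz bound follow from (2) by induction. Taking $x=X^n_j$ in (2) and using $w^{n+1}_{j+1}\ge w^n_{j+1}$ gives the last inequality in (3).

The function $\mathcal L_jw^{n+1}_{j+1}$ is $L_j$-Lipschitz, by (A5) if $j<N$ and by the assumption on $F$ if $j=N$. It therefore dominates the cone in (2). If $w^n$ is a subsolution, then also $w^n_j\le\mathcal L_jw^n_{j+1}\le\mathcal L_jw^{n+1}_{j+1}$, so $w^{n+1}$ is a subsolution. By induction every iterate is a subsolution and lies below $V$. □

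**Remark 1.** For $j<N$, Fischer writes the slope in (2) as $c_0+(1+c_1)\ell$, where $\ell$ is the current Lipschitz bound for $w^{n+1}_{j+1}$. Bounding the constant of a maximum by the larger of the two constants gives $\ell=L_{j+1}$, which is (2). Smaller valid bounds $\ell$ change nothing in Proposition 1 or in the proof below, provided the construction is measurable in the sense of the next remark, as it is in Fischer's setting.

**Remark 2.** The operators $\mathcal L_j$ do not increase uniform distances. By (2) and (A5), $w^n$ therefore depends continuously, in the uniform topology, on the states simulated in earlier iterations. By induction, $X^n_j$ and $\gamma^n_j$ are Borel functions of the noise drawn before $\xi^{(n+1)}_{j+1}$, and $w^n_j(x)$ is a Borel function of $x$ and the variables $\xi^{(m)}_i$ with $m\le n$. If $g(x)$ is any nonnegative Borel function of $x$ and those variables, independence and Tonelli's theorem give

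$$
\mathbf E\big[P_jg(X^n_j,\gamma^n_j)\big]=\mathbf E\big[g(X^n_{j+1})\big],\qquad j<N. \tag{4}
$$

## 4 Convergence for deterministic and stochastic systems

We write $a^+\doteq\max\{a,0\}$.

**Theorem 1.** *Suppose that (A1), (A2), (A3) and (A5) hold and that $F$ is Lipschitz. Let $(w^n)$ be generated by the full cone construction of Section 3 with initial state $x_0$. Then, almost surely, $w^n_0(x_0)$ increases to $V_0(x_0)$ as $n\to\infty$.*

*Proof.* Let $(z_i)_{i\in\mathbb N}$ be a dense sequence in $\mathcal X$. For $k\in\mathbb N$, define

$$
h_k(x)\doteq2L\min_{i\le k}\rho(x,z_i),\qquad U^k_j\doteq\big(\mathcal L_jU^k_{j+1}-h_k\big)^+,\quad j=N,\dots,0.
$$

The functions $U^k_j$ are deterministic, nonnegative and, by (A5), Lipschitz. Since $h_k\downarrow0$ pointwise, Lemmas 1 and 2 and backward induction show that $U^k_j\uparrow V_j$ as $k\to\infty$. In view of (3), it suffices to prove for each $k$ that

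$$
\lim_{n\to\infty}w^n_0(x_0)\ge U^k_0(x_0)\quad\text{almost surely}. \tag{5}
$$

Fix $k$, and set

$$
e^n_j\doteq\big(U^k_j-w^n_j\big)^+,\qquad \Delta^n_j\doteq\sum_{i=1}^k\big(w^{n+1}_j(z_i)-w^n_j(z_i)\big).
$$

The function $w^{n+1}_j-w^n_j$ is nonnegative and $2L$-Lipschitz. Comparing its value at $x$ with its value at the nearest of $z_1,\dots,z_k$, we obtain

$$
w^{n+1}_j(x)\le w^n_j(x)+\Delta^n_j+h_k(x),\qquad x\in\mathcal X. \tag{6}
$$

Put $I^n_j\doteq P_je^n_{j+1}(X^n_j,\gamma^n_j)\in[0,\infty]$ for $j<N$, and $I^n_N\doteq0$. At the point $x=X^n_j$,

$$
\begin{aligned}
\mathcal L_jU^k_{j+1}(x)&\le\mathcal L_jw^n_{j+1}(x)+I^n_j\\
&\le w^{n+1}_j(x)+I^n_j\\
&\le w^n_j(x)+\Delta^n_j+h_k(x)+I^n_j .
\end{aligned}
$$

The first line is trivial for $j=N$. For $j<N$ it holds because $U^k_{j+1}\le w^n_{j+1}+e^n_{j+1}$ and the action $\gamma^n_j$ attains the infimum in $\mathcal L_jw^n_{j+1}(x)$. The second line is (3), and the third is (6).

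Subtract $h_k(x)$ and take positive parts. The left side becomes $U^k_j(x)$. The right side becomes $w^n_j(x)+\Delta^n_j+I^n_j$, since these three terms are nonnegative. Hence

$$
e^n_j(X^n_j)\le\Delta^n_j+I^n_j. \tag{7}
$$

By (4), $\mathbf E[I^n_j]=\mathbf E[e^n_{j+1}(X^n_{j+1})]$ for $j<N$. Taking expectations in (7) and iterating over $j$ gives $\mathbf E[e^n_0(x_0)]\le\sum_{j=0}^N\mathbf E[\Delta^n_j]$. The $\Delta^n_j$ telescope in $n$, so by (3),

$$
\mathbf E\Big[\sum_{n=0}^\infty e^n_0(x_0)\Big]\le\sum_{j=0}^N\sum_{i=1}^kV_j(z_i)<\infty. \tag{8}
$$

Thus $e^n_0(x_0)\to0$ almost surely, which is (5). □

Theorem 1 contains Theorem 2 of Fischer (2011). If $\Psi$ does not depend on the noise, then neither do the iterates, and the convergence is sure. This gives Theorem 1 of that paper without its hypothesis that the reachable set be relatively compact.

## 5 Remarks on extensions

The proof uses the update rule only through (3), the common Lipschitz constant $L$, and the measurability behind (4). Suppose that each iteration simulates $M$ trajectories with independent noise and that the maximum in (2) includes the cones at all $M$ visited states. These three properties then hold for the first trajectory, with the same proofs. Theorem 1 therefore holds for every $M$.

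The proof also gives an error bound. Since $e^n_0(x_0)$ is non-increasing in $n$, (8) implies that for all $n$ and $k$,

$$
0\le V_0(x_0)-\mathbf E\big[w^n_0(x_0)\big]\le V_0(x_0)-U^k_0(x_0)+\frac1{n+1}\sum_{j=0}^N\sum_{i=1}^kV_j(z_i).
$$

The right side depends neither on the selection rule nor on $w^0$. Convergence in mean is thus uniform over these choices.

## Appendix

### A Relation to the costs of the simulated policies

The expected costs incurred in iteration $n$ are

$$
\hat J_n\doteq\mathbf E\Big[\sum_{j=0}^{N-1}f(j,X^n_j,\gamma^n_j)+F(X^n_N)\Big].
$$

Fischer observes after his Theorem 2 that these costs also converge. Under his hypotheses, this follows from (6) as well.

**Proposition 2.** *If (A6) and (A7) hold in addition to the hypotheses of Theorem 1, then $\hat J_n\to V_0(x_0)$.*

*Proof.* By (A7), all $V_j$, and hence all $w^n_j$, are bounded by a constant $C$. For $j<N$, Lemma 1, (3) and the choice of $\gamma^n_j$ give

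$$
V_j(X^n_j)-P_jV_{j+1}(X^n_j,\gamma^n_j)\le f(j,X^n_j,\gamma^n_j)\le w^{n+1}_j(X^n_j)-P_jw^n_{j+1}(X^n_j,\gamma^n_j).
$$

Also $V_N(X^n_N)=F(X^n_N)\le w^{n+1}_N(X^n_N)$. Take expectations, sum over $j$, and use (4) and $w^n_0\le V_0$. Together with (6), this gives for every $k$

$$
0\le\hat J_n-V_0(x_0)\le\sum_{j=0}^N\mathbf E\big[(w^{n+1}_j-w^n_j)(X^n_j)\big]\le\sum_{j=0}^N\mathbf E\big[\Delta^n_j+\min\{h_k(X^n_j),C\}\big].
$$

For fixed $k$, the numbers $\mathbf E[\Delta^n_j]$ are summable in $n$ and so tend to zero. By Dini's theorem, $h_k\to0$ uniformly on compact sets. Hence (A6) gives $\sup_n\mathbf E[\min\{h_k(X^n_j),C\}]\to0$ as $k\to\infty$. □

Without (A7), the costs need not converge to the minimal costs. Take $N=1$, $\mathcal X=[0,\infty)$, and $\mathcal Y=\mathbb N$ with $\mu(\{y\})=2^{-y}$. Let $\Gamma=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$, and set

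$$
\Psi(j,x,\gamma,y)\doteq2^y\,\mathbf 1_{\{\gamma=y\}},\qquad f\doteq0,\qquad F(x)\doteq x.
$$

Every finite action has expected costs $1$ and the action $\infty$ has costs $0$, so $V_0\equiv0$. Assumptions (A1)–(A4) clearly hold. Assumption (A5) holds because $\mathcal L_0\varphi$ is a finite constant for Lipschitz $\varphi$, and (A6) holds because $X_1\le2^{\xi_1}$.

Start from $w^0\equiv0$, and let the selection rule return the smallest minimizer. The function $w^n_1$ lies below $F$ and is the maximum of zero and finitely many cones of slope $1$. It therefore vanishes at $0$ and at all large $x$. All large finite actions are then minimizers, so the rule selects a finite action, and $\hat J_n=1$ for every $n$.

In this example the gap between the costs of the simulated policy and the lower bound stays equal to $1$. Theorem 1 therefore cannot be obtained, in its stated generality, by showing that this gap vanishes.
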